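\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\av}[1]{\langle #1\rangle_A}

\title{Limits of Asymptotically Efficient Identification\\ under Feedback and Saturated Output Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent adaptive algorithms for systems with saturated outputs attain the Cram\'er-Rao bound in closed loop, provided that the conditional information matrix is asymptotically equal to its mean. This paper shows that this stability condition is necessary. Under an arbitrary feedback law with bounded regressors and divergent Fisher information, stability holds at almost every parameter at which a given estimator is asymptotically efficient. Conversely, stability makes maximum likelihood efficient, with no excitation rate. The proof rests on a sharpened Cram\'er-Rao inequality, valid for biased estimators, which compares two independent runs of the closed loop. We then determine the cost of efficiency in adaptive control. If the directions left unexcited by the ideal controller rotate as the parameter moves along them, regret $R\sqrt n$ forces every estimator to exceed the bound by a relative amount of order $R^{-2}$. This order is sharp, and the bound is attainable at any regret rate growing faster than $\sqrt n$. If the directions do not rotate, it is attainable with logarithmic regret.
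\end{abstract}

\noindent\textbf{Key words.} system identification, saturated output observations, feedback, Cram\'er-Rao bound, lower bounds, adaptive control

\noindent\textbf{MSC codes.} 93E12, 62F12, 62L12, 93C40

\section{Introduction}
\subsection{Background}
Saturated observations include censored, binary-valued and ReLU-type measurements. Identification algorithms for such observations are usually judged by whether their error covariance reaches the Cram\'er-Rao (C-R) bound $\Delta_n^{-1}$. Here the Fisher information $\Delta_n$ is the mean of the conditional information $J_n$ collected along the trajectory. For periodic or other deterministic inputs the two matrices coincide, and efficient algorithms are available \cite{WY,WZZ}. Under feedback, $J_n$ is random and correlated with the noise.

Zhang and Guo \cite{ZG}, building on \cite{ZG0}, gave a two-step Newton algorithm that is efficient with stochastic feedback regressors. Their asymptotic normality theorem assumes excitation faster than $(\log n)^2$ and the stability condition
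\begin{equation}\label{stab}
\Delta_n^{-1/2}J_n\Delta_n^{-1/2}\xrightarrow{\;p\;}I_m ,
\end{equation}
which goes back to Lai and Wei \cite{LW}. Their covariance theorem assumes a moment form of \eqref{stab} and $\lmin\{\Delta_n\}\ge cn^\delta$ with $\delta>1/2$. For binary observations under persistent excitation (PE), Li, Shao, Zhang and Zhao \cite{Li} recently obtained both conclusions from \eqref{stab}, without projections. Shen et al.\ \cite{Shen} develop efficient inference for adaptive experiments under a directional form of stability. All these conditions are sufficient ones. They leave open whether a better algorithm could dispense with \eqref{stab}, and whether the exponent $1/2$ reflects a real obstruction.

Converse results are known under additional structure. Exact attainment of the bound by unbiased estimators is characterized in \cite{Wij}, and for sequential sampling in \cite{Gho}. For independent data, superefficiency is confined to null sets \cite{LC}. In locally asymptotically mixed normal models, the convolution theorem \cite{Jeg,LY} and Jensen's inequality show that random limiting information keeps regular estimators away from the bound. This last argument needs a limit theory that a general feedback law does not supply. The matrix $J_n$ need not have a limit law or be asymptotically independent of the standardized score. Moreover, $\Delta_n$ may change by a large factor, and its eigenspaces may turn, when the parameter moves by one standard error.

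The order $\sqrt n$ is familiar from adaptive control. Logarithmic regret is possible in set-point tracking \cite{LR}, whereas regret of order $\sqrt n$ is unavoidable in dynamic pricing and in general linear quadratic control \cite{KZ,SF}. The boundary between these regimes depends on whether the optimal closed loop identifies its own controller \cite{Pol,ZS,Liu}. Wang and Janson \cite{WJ} found a deterministic equivalent of the Gram matrix for a particular controller with exploration energy slightly above $\sqrt n$. To our knowledge, it has not been determined whether any controller with regret $O(\sqrt n)$ permits efficient identification in the second regime.

\subsection{Contributions}
The lower bounds below hold for all estimators, including offline ones that know the feedback law. The main results are the following.
\begin{enumerate}
\item We prove an asymptotic C-R inequality for arbitrary feedback and biased estimators. It has an explicit additional term that measures the randomness of $J_n$ (Theorem \ref{t1}).
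\item We show that, up to a null set of parameters, \eqref{stab} is necessary and sufficient for the existence of an efficient estimator. Beyond the model, the only hypothesis is $\lmin\{\Delta_n\}\to\infty$ (Theorem \ref{t2}).
\item We find the order of the trade-off between regret and efficiency. For curved control objectives, $\sqrt n$ is the exact regret threshold for attaining the bound. For flat objectives, regret $O(\log n)$ suffices (Theorems \ref{t3} and \ref{t4}).
\end{enumerate}
Several of our tools are known. The use of a prior to obtain almost-everywhere statements under feedback is due to Sternby \cite{St}. Gaussian approximation of the posterior in adaptive experiments appears in \cite{Woo,DNJ}, and integration by parts in the parameter underlies the van Trees inequality \cite{GL}. The main new step is an antisymmetric statistic of two independent runs. It does not contain $\Delta_n$, so no regularity of $\Delta_n$ in the parameter is needed.

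Section \ref{s2} describes the model, Section \ref{s3} states the results, and Section \ref{s4} proves them. Section \ref{s5} gives two examples and Section \ref{s6} concludes.

\section{Problem Setup}\label{s2}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_B^2=x^\top Bx$. The average of $f$ over a set $A\subset\R^m$ of positive Lebesgue measure is $\av f$. For parameters, ``almost every'' refers to Lebesgue measure. Positive constants $c,C$ may change from line to line.

The system is
\begin{equation}\label{sys}
y_{k+1}=\phi_k^\top\theta+v_{k+1},\qquad
s_{k+1}=\begin{cases}L_k,&y_{k+1}<l_k,\\ y_{k+1},&l_k\le y_{k+1}\le u_k,\\ U_k,&y_{k+1}>u_k,\end{cases}\qquad k\ge0,
\end{equation}
where $\theta\in\R^m$ is unknown and $s_{k+1}$ is observed in place of $y_{k+1}$. External inputs and randomization are collected in an observed random element $\omega$ whose law does not depend on $\theta$. Put $\F_k=\sigma(\omega,s_1,\dots,s_k)$.

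\begin{assumption}\label{a1}
The parameter lies in the interior of a compact convex set $\Theta$. The noises $v_k$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of $\omega$.
\end{assumption}

\begin{assumption}\label{a2}
The regressor and thresholds at time $k$ are measurable functions of $(\omega,s_1,\dots,s_k)$ that do not involve $\theta$. For some constant $M$,
\[
\|\phi_k\|\le M,\qquad L_k\le l_k\le u_k\le U_k,\qquad L_k<U_k,\qquad l_k\le M,\qquad u_k\ge-M .
\]
\end{assumption}

Both assumptions are in force throughout. They describe the model of \cite{ZG}, with the thresholds also allowed to be adaptive. We call the functions in Assumption \ref{a2} a \emph{feedback law}. A feedback law defines a probability $P_x$, with expectation $E_x$, for every $x\in\R^m$. An \emph{estimator} is any sequence of $\F_n$-measurable vectors $\hat\theta_n$.

Let $\Delta_n(\theta)$ be the Fisher information matrix of $\F_n$, and let
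\[
\Theta_\infty=\{\theta\in\operatorname{int}\Theta:\ \lmin\{\Delta_n(\theta)\}\to\infty\}.
\]
The laws $P_x$ are equivalent on $\F_n$, so by \eqref{info} below the kernel of $\Delta_n(\theta)$ does not depend on $\theta$. We take $n$ large enough for $\Delta_n$ to be invertible. The normalized error and risk are
\[
\xi_n=\Delta_n^{1/2}(\theta)(\hat\theta_n-\theta),\qquad \mathcal R_n(\theta)=E_\theta\|\xi_n\|^2 .
\]
The C-R bound corresponds to $\mathcal R_n=m$. The two efficiency properties established in \cite{ZG,Li} are
\begin{gather}
\xi_n\xrightarrow{\;d\;}\mathcal N(0,I_m),\label{AN}\\
E_\theta\xi_n\to0\quad\text{and}\quad \operatorname{Cov}_\theta(\xi_n)\to I_m .\label{CR}
\end{gather}
Each implies the following weaker property, for which we prove the converse.

\begin{definition}\label{eff}
Let $\mathcal K$ be the weakly compact set of laws on $\R^m$ with mean zero and $\int\|x\|^2\le m$. An estimator is \emph{efficient at} $\theta\in\Theta_\infty$ if $\xi_n$ is tight under $P_\theta$ and all its limit laws belong to $\mathcal K$.
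\end{definition}

\section{Main results}\label{s3}
\subsection{Fisher information}
Up to a term free of $x$, the log-likelihood is $\ell_n(x)=\sum_{k<n}g_k(\phi_k^\top x)$. In the three cases of \eqref{sys}, $g_k(z)$ equals
\[
\log\Phi\big((l_k-z)/\sigma\big),\qquad -(s_{k+1}-z)^2/(2\sigma^2),\qquad \log\Phi\big((z-u_k)/\sigma\big),
\]
where $\Phi$ is the standard normal distribution function. Standard properties of $\log\Phi$ give $0\le-g_k''\le\sigma^{-2}$ and $|g_k'''|\le C$ on $\R$. On bounded sets they also give $-g_k''\ge c$ and $|g_k'|\le C(1+|v_{k+1}|)$.

Let $\lambda_k(z)$ be the common conditional mean of $-g_k''(z)$ and $g_k'(z)^2$ given $\F_k$ when $\phi_k^\top\theta=z$. On bounded sets, $c\le\lambda_k\le C$ and $|\lambda_k'|\le C$. Put $S_n=\nabla\ell_n$, $H_n=-\nabla^2\ell_n$ and $G_n=\sum_{k<n}\phi_k\phi_k^\top$. Under $P_\theta$, the score $S_n(\theta)$ is a martingale with predictable variation $J_n(\theta)$, where
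\begin{equation}\label{info}
J_n(\theta)=\sum_{k<n}\lambda_k(\phi_k^\top\theta)\phi_k\phi_k^\top,\qquad \Delta_n(\theta)=E_\theta J_n(\theta).
\end{equation}
For $x,x'\in\Theta$ we have
\begin{equation}\label{cmp}
cG_n\le H_n(x),\,J_n(x)\le CG_n,\qquad \pm\big(H_n(x)-H_n(x')\big)\le C\|x-x'\|G_n .
\end{equation}
The maximum likelihood (ML) estimate $\check\theta_n$ over $\Theta$ satisfies $(\check\theta_n-x)^\top S_n(\check\theta_n)\ge0$ for $x\in\Theta$. Hence
\begin{equation}\label{ml}
c\|\check\theta_n-x\|_{G_n}^2\le(\check\theta_n-x)^\top S_n(x),\qquad x\in\Theta .
\end{equation}

Omitting the argument $\theta$, we write
\[
\bar S_n=\Delta_n^{-1/2}S_n,\qquad \bar J_n=\Delta_n^{-1/2}J_n\Delta_n^{-1/2},\qquad \eta_n(\theta)=E_\theta\|\bar J_n-I_m\| .
\]
Since $E_\theta\tr\bar J_n=m$, Scheff\'e's lemma shows that \eqref{stab} is equivalent to $\eta_n(\theta)\to0$. Let $J_n'$ be the information matrix of a second, independent run with the same parameter. The \emph{dispersion} of the information is
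\[
D_n(\theta)=E_\theta\,d(J_n,J_n')^2,\qquad d(J,J')=\big\|(J+J')^{-1/2}(J-J')(J+J')^{-1/2}\big\|_F ,
\]
with pseudo-inverses if necessary. We have $d^2\le m$, and \eqref{stab} implies $D_n\to0$.

\subsection{Efficiency analysis}
The first theorem shows that the C-R bound remains a valid benchmark under any feedback, and that dispersion raises the risk above it.

\begin{theorem}\label{t1}
For any feedback law, any estimator, and any set $A\subset\Theta_\infty$ of positive measure,
\begin{equation}\label{main}
\liminf_{n\to\infty}\av{\mathcal R_n-\tfrac12D_n}\ge m .
\end{equation}
In particular, $\limsup_n(\mathcal R_n-\frac12D_n)\ge m$ almost everywhere on $\Theta_\infty$. Moreover, if
\begin{equation}\label{weak}
\limsup_{n\to\infty}E_\theta[\|\xi_n\|^2\wedge K]\le m\qquad\text{for all }K>0\text{ and }\theta\in A,
\end{equation}
then $\av{\eta_n}\to0$.
\end{theorem}

Condition \eqref{weak} holds whenever $\limsup_n\mathcal R_n\le m$ on $A$, regardless of bias. For efficient estimators, the convergence in mean over $A$ improves to convergence almost everywhere.

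\begin{theorem}\label{t2}
Fix any feedback law.
\begin{itemize}
\item[(i)] Let $\hat\theta_n$ be any estimator. At almost every $\theta\in\Theta_\infty$ at which it is efficient, \eqref{stab} holds and $\xi_n-\bar S_n\to0$ in $P_\theta$-probability.
\item[(ii)] If \eqref{stab} holds at $\theta\in\Theta_\infty$, the ML estimate satisfies \eqref{AN} there. It also satisfies \eqref{CR} if
\begin{equation}\label{mom}
\limsup_{n\to\infty}E_\theta\Big[\|\bar J_n\|^4+\big\|\Delta_n^{1/2}(I_m+J_n)^{-1}\Delta_n^{1/2}\big\|^4\Big]<\infty .
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
Thus some estimator satisfies \eqref{AN} almost everywhere on a set $A\subset\Theta_\infty$ if and only if \eqref{stab} holds almost everywhere on $A$. The PE condition $G_n\ge cnI_m$ implies \eqref{mom}, so under PE the same equivalence holds for \eqref{CR}. No change of algorithm can therefore remove \eqref{stab} from the theorems of \cite{ZG,Li}, except on a null set. Section \ref{s5} shows that this null set can be nonempty.
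\end{remark}

\subsection{Efficiency and control performance}
An ideal controller typically confines the regressor to a subspace that depends on $\theta$. Accordingly, a \emph{control objective} is a $C^2$ field $N(x)$ of orthogonal projections, of rank between $1$ and $m-1$, on an open convex set $\mathcal O\supset\Theta$. The goal is $N(\theta)\phi_k=0$, and the \emph{regret} is
\[
\rho_n(\theta)=E_\theta\sum_{k<n}\|N(\theta)\phi_k\|^2 .
\]
Let $\nu_i(x)$ be the $i$th column of $N(x)$, and let $\partial_\nu$ denote the derivative in the direction $\nu$. The \emph{curvature} of the objective is
\[
\kappa(x)=\max_{i\le m}\|\partial_{\nu_i}N(x)\|_F .
\]
It measures how the unexcited subspace turns as the parameter moves within it. The objective is \emph{flat} if $\kappa\equiv0$ on $\mathcal O$.

\begin{theorem}\label{t3}
Fix any feedback law, a set $A\subset\Theta_\infty$ of positive measure, and $\gamma,R>0$. Suppose that for each $\theta\in A$ we have $\kappa(\theta)\ge\gamma$ and, for all large $n$,
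\begin{equation}\label{loop}
\rho_n(\theta)\le R\sqrt n,\qquad \|z\|_{\Delta_n(\theta)}^2\ge\gamma n\|z\|^2\quad\text{for all }z\in\ker N(\theta).
\end{equation}
Then $\liminf_n\av{D_n}\ge2c/R^2$, where $c>0$ depends only on $\gamma,N,M,\sigma$ and $\Theta$. Consequently, every estimator satisfies
\begin{equation}\label{price}
\liminf_{n\to\infty}\av{\mathcal R_n}\ge m+\frac c{R^2},
\end{equation}
and is efficient on at most a null subset of $A$.
\end{theorem}

A certainty equivalence law with forced probing matches this bound. Take constant thresholds and a basis $b_1,\dots,b_m$ of $\R^m$. Take $C^1$ maps $\varphi_1,\dots,\varphi_m$ that span $\ker N(x)$ and satisfy $\|\varphi_i(x)-\varphi_i(x')\|\le C\|N(x)-N(x')\|$ on $\Theta$. The columns of $I_m-N(x)$ are one choice.

\begin{algo}\label{alg}
Choose $x_1\in\Theta$ and positive integers $r_j$, with $r_j\le2^j$ for large $j$. In epoch $j=1,2,\dots$, perform the following steps.

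\textbf{Step 1 (probing).} Apply the regressors $b_1,\dots,b_m$ cyclically $r_j$ times.

\textbf{Step 2 (control).} Apply $\varphi_1(x_j),\dots,\varphi_m(x_j)$ cyclically $2^j$ times.

\textbf{Step 3 (update).} Let $x_{j+1}$ be the ML estimate over $\Theta$ based on all probing data so far and the control data of epoch $j$.
\end{algo}

\begin{theorem}\label{t4}
Run Algorithm \ref{alg}, and estimate $\theta$ by ML from all the data. Each of the following is achieved by a suitable choice of $\{r_j\}$.
\begin{itemize}
\item[(i)] Given $R\ge1$, we have $\rho_n\le CR\sqrt n$ for large $n$, and $\limsup_n\av{\mathcal R_n}\le m+C/R^2$ for every $A\subset\operatorname{int}\Theta$ of positive measure. Here $C$ does not depend on $R$ or $A$.
\item[(ii)] Given $a_n>0$ with $a_n/\sqrt n\to\infty$, we have $\rho_n=O(a_n)$, and \eqref{AN} and \eqref{CR} hold at every interior $\theta$.
\item[(iii)] If the objective is flat, we have $\rho_n=O(\log n)$, and \eqref{AN} and \eqref{CR} hold at every interior $\theta$.
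\end{itemize}
In each case $\Theta_\infty=\operatorname{int}\Theta$ and the second condition in \eqref{loop} holds. In (i) it holds with $\gamma$ independent of $R$.
\end{theorem}

\begin{remark}
Since $\lmin\{\Delta_n\}\le C\rho_n$, the condition $\delta>1/2$ of \cite{ZG} excludes all controllers with regret $O(\sqrt n)$. For curved objectives, Theorem \ref{t3} shows that any efficiency theorem must exclude them, provided the remaining directions are excited as in \eqref{loop}. For flat objectives there is no such obstruction.
\end{remark}

\section{Proofs of the main results}\label{s4}
We begin with two preliminary lemmas, which are proved in Appendix \ref{app}.

\begin{lemma}\label{l1}
Let $\theta\in\operatorname{int}\Theta$.
\begin{itemize}
\item[(i)] For every deterministic matrix $B$ and $K>0$,
\[
E_\theta\big[\|BS_n\|^2\one\{\tr(BJ_nB^\top)\le K\}\big]\le E_\theta[\tr(BJ_nB^\top)\wedge K].
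\]
\item[(ii)] For every $a>0$, $\ E_\theta\|(aI_m+G_n)^{-1/2}(H_n-J_n)(aI_m+G_n)^{-1/2}\|_F^2\le C/a$.
\item[(iii)] On $\F_n$, $\ \mathrm{KL}(P_\theta\,\|\,P_x)\le C\|x-\theta\|_{\Delta_n(\theta)}^2$ for all $x\in\R^m$.
\item[(iv)] Let $\theta\in\Theta_\infty$, $\theta_n(h)=\theta+\Delta_n^{-1/2}h$ and $\Lambda_n(h)=\exp\{\ell_n(\theta_n(h))-\ell_n(\theta)\}$. Under $P_\theta$, uniformly for bounded $h$,
\begin{equation}\label{laq}
\log\Lambda_n(h)=h^\top\bar S_n-\tfrac12h^\top\bar J_nh+o_p(1),\qquad \nabla\log\Lambda_n(h)=\bar S_n-\bar J_nh+o_p(1).
\end{equation}
\end{itemize}
\end{lemma}

Let $\Pp_A$ and $\E_A$ refer to the joint law of $\theta$ and the data when $\theta$ is uniform on $A$. Let $\pi_n$ be the posterior given $\F_n$ for the uniform prior on $\Theta$. Put $\check H_n=H_n(\check\theta_n)$ and $Z_n=\check H_n^{1/2}(\check\theta_n-\theta)$.

\begin{lemma}\label{l2}
Let $A\subset\operatorname{int}\Theta$ have positive measure. Suppose that some estimator converges to $\theta$ in $\Pp_A$-probability along a subsequence. Then $\pi_n(A)\to1$ $\Pp_A$-a.s. Moreover, in $\Pp_A$-probability, the conditional law of $Z_n$ given $\F_n$ tends to $\mathcal N(0,I_m)$ in total variation, and
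\begin{equation}\label{bvm}
\check H_n^{-1/2}S_n-Z_n\to0,\qquad \check H_n^{-1/2}J_n\check H_n^{-1/2}\to I_m .
\end{equation}
\end{lemma}

The next lemma contains the two-run argument.

\begin{lemma}\label{l3}
Let $A\subset\Theta_\infty$ have positive measure, and let $\xi_n$ be tight under $\Pp_A$ along a subsequence. For every $\varepsilon>0$ there is $K$ such that, for all large $n$ in the subsequence,
\begin{equation}\label{key}
\E_A[\|\xi_n\|^2\wedge K]+\E_A[\tr\bar J_n\wedge K]\ge2m+\tfrac12\av{D_n}-\varepsilon .
\end{equation}
\end{lemma}

\begin{proof}
Tightness implies consistency, so Lemma \ref{l2} applies. We drop the index $n$ and put $W=\xi-\bar S$. Then
\begin{equation}\label{pyth}
\|\xi\|^2+\|\bar S\|^2=2\xi^\top\bar S+\|W\|^2 .
\end{equation}
We bound both terms on the right from below on an event of high probability.

Take a second run, conditionally independent of the first given $\theta$, and mark its quantities with primes. Define
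\begin{equation}\label{Y}
Y=(\hat\theta-\theta)^\top S'-(\hat\theta'-\theta)^\top S=W^\top\bar S'-W'^\top\bar S .
\end{equation}
By \eqref{cmp}, $\|\hat\theta-\theta\|_{\check H'}^2\le C\|\bar J'\|\|\xi\|^2$, which is tight, and likewise with the runs exchanged. Hence \eqref{bvm} gives $Y=q(\theta)+o_p(1)$, where
\[
q(x)=(\hat\theta-x)^\top\check H'(\check\theta'-x)-(\hat\theta'-x)^\top\check H(\check\theta-x).
\]
This polynomial is determined by the data, and its quadratic part is $x^\top(\check H'-\check H)x$.

Interleaving the two runs gives a single feedback law, to which Lemma \ref{l2} also applies. Given both data sets, $\theta$ is therefore close in total variation to a Gaussian vector. Its precision matrix $\check H^*$ equals $J+J'$ up to a factor $1+o_p(1)$ in the matrix order. Under this Gaussian law, the second moment of $q$ is at least that of its second Hermite component, namely
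\[
2\big\|(\check H^*)^{-1/2}(\check H'-\check H)(\check H^*)^{-1/2}\big\|_F^2=2d(J,J')^2+o_p(1).
\]
Quadratic polynomials of a Gaussian vector in $\R^m$ satisfy $Eq^4\le C(Eq^2)^2$. After scaling $q$ down if necessary, this gives $E[q^2\wedge K_0]\ge(Eq^2)\wedge2m-C/K_0$. Since $d^2\le m$, we can fix $K_0$ such that, for large $n$,
\begin{equation}\label{Ylow}
\E_A[Y^2\wedge K_0]\ge2\av D-\varepsilon .
\end{equation}

Next, put $T=\check H^{1/2}(\hat\theta-\check\theta)$. This vector is determined by the data of the first run. It is tight, because $\|T+Z\|^2\le C\|\bar J\|\|\xi\|^2$. Also $\xi^\top\bar S=(T+Z)^\top\check H^{-1/2}S$. By Lemma \ref{l2} and the symmetry of the Gaussian law, for large $K_1$ and then large $n$,
\[
\E_A\big[(T+Z)^\top Z\,\one\{\|T\|,\|Z\|\le K_1\}\big]\ge m-\varepsilon,\qquad \Pp_A(\|T\|\vee\|Z\|>K_1)\le\varepsilon/K_0 .
\]
Fix such a $K_1$ and let
\[
F=\big\{\|T\|,\|Z\|\le K_1,\ \ \|\check H^{-1/2}S-Z\|\le\varepsilon/K_1,\ \ \|\xi\|^2\le K,\ \ \tr\bar J\le K\big\}.
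\]
For large $K$ and $n$, the last three conditions fail with arbitrarily small probability. We may therefore assume
\begin{equation}\label{cross}
\Pp_A(F^c)\le2\varepsilon/K_0,\qquad \E_A[\xi^\top\bar S\,\one_F]\ge m-4\varepsilon .
\end{equation}
Given $\theta$, the vector $\bar S'$ is independent of the first run and has second moment matrix $I_m$. So \eqref{Y}, \eqref{Ylow} and \eqref{cross} yield
\[
4\,\E_A[\|W\|^2\one_F]\ge\E_A[Y^2\one_F\one_{F'}]\ge2\av D-5\varepsilon .
\]
Now integrate \eqref{pyth} over $F$, and bound the score term by Lemma \ref{l1}(i) with $B=\Delta_n^{-1/2}$. This gives \eqref{key} with $10\varepsilon$ in place of $\varepsilon$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{t1}.}
If the lower limit in \eqref{main} is finite, $\xi_n$ is tight under $\Pp_A$ along a subsequence that realizes it. Since $\E_A\tr\bar J_n=m$, Lemma \ref{l3} gives \eqref{main}. If the pointwise assertion failed, there would be $\varepsilon>0$, $n_0$ and a set of positive measure on which $\mathcal R_n-\frac12D_n\le m-\varepsilon$ for all $n\ge n_0$. This contradicts \eqref{main}.

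Now assume \eqref{weak}. The reverse Fatou lemma gives $\limsup_n\E_A[\|\xi_n\|^2\wedge K]\le m$ for every $K$, so $\xi_n$ is tight. By \eqref{key}, for each $\varepsilon$ there is $K$ such that, for large $n$,
\[
\tfrac12\av{D_n}+\E_A(\tr\bar J_n-K)^+\le2\varepsilon .
\]
Thus $\av{D_n}\to0$ and $\tr\bar J_n$ is uniformly integrable. Jensen's inequality then gives
\[
\av{\eta_n}\le\E_A\|\bar J_n-\bar J_n'\|\le\E_A\big[d(J_n,J_n')\tr(\bar J_n+\bar J_n')\big]\to0 .
\]
This completes the proof.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t2}(i).}
Efficiency at $\theta$ means that the Prokhorov distance from the law of $\xi_n$ to $\mathcal K$ tends to zero. By Egorov's theorem, it suffices to consider a set $A\subset\Theta_\infty$ of positive measure on which this convergence is uniform. Condition \eqref{weak} holds on $A$. By Theorem \ref{t1}, Fatou's lemma and Lemma \ref{l2}, almost every $\theta\in A$ satisfies
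\begin{equation}\label{good}
\liminf_n\eta_n(\theta)=0,\qquad \pi_n(A)\to1\quad P_\theta\text{-a.s.}
\end{equation}
Fix such a $\theta$. We prove the following claim.

\emph{Claim. Every subsequence along which $\eta_n\le1/4$ has a further subsequence along which $\bar J_n\to I_m$ and $\xi_n-\bar S_n\to0$ in probability.}

The claim suffices. Indeed, $\eta_n=E_\theta\sup_{z\ne0}|z^\top(J_n-\Delta_n)z|/z^\top\Delta_nz$, the increments of $J_n$ and $\Delta_n$ are bounded, and $\lmin\{\Delta_n\}\to\infty$. Hence $\eta_{n+1}-\eta_n\to0$. If $\limsup\eta_n>0$, then by \eqref{good} a subsequence of $\eta_n$ converges to a point of $(0,1/4)$, contrary to the claim. So $\eta_n\to0$, and the claim applies to every subsequence.

To prove the claim, pass to a subsequence along which $(\xi_n,\bar S_n,\bar J_n)$ converges in law under $P_\theta$ to $(\xi,S,J)$. Then
\begin{equation}\label{lim}
E\xi=ES=0,\qquad E\|\xi\|^2\le m,\qquad EJ\le I_m,\qquad P(J\ge I_m/2)\ge1/2 .
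\end{equation}
Put $\Lambda(h)=\exp(h^\top S-\frac12h^\top Jh)$.

\emph{Step 1: almost all local parameters belong to $A$.}
Fix a large $K$. Let $F_n$ be the event that $\|\bar J_n-I_m\|\le1/2$, that $\|\bar S_n\|\le3\sqrt m$, and that the first remainder in \eqref{laq} is at most $1$ in absolute value for $\|h\|\le K$. For large $n$, $P_\theta(F_n)\ge1/4$. On $F_n$ we have $c_K\le\Lambda_n(h)\le C_K$ for $\|h\|\le K$, and $\log\Lambda_n(h)\le-1$ for $\|h\|=K$. By concavity, $\log\Lambda_n(h)\le-\|h\|/K$ outside this ball. Thus $\int\Lambda_n\le C_K$, and
\[
\pi_n(\Theta\setminus A)\ge c_K\operatorname{Leb}\{\|h\|\le K:\theta_n(h)\notin A\}\qquad\text{on }F_n .
\]
By \eqref{good}, the measure on the right tends to zero for every $K$. After passing to a subsequence, almost every $h\in\R^m$ satisfies $\theta_n(h)\in A$ for all large $n$.

\emph{Step 2: contiguity.}
Fix such an $h$, with $\|h\|\le K$. Let $P_n$ and $Q_n$ be the restrictions of $P_\theta$ and $P_{\theta_n(h)}$ to $\F_n$. Let $\xi_n^h$ and $\bar S_n^h$ be the normalized error and score at the parameter $\theta_n(h)$. With $B_n=\Delta_n^{1/2}(\theta)\Delta_n^{-1/2}(\theta_n(h))$, we have
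\begin{equation}\label{Bn}
\xi_n-h=B_n\xi_n^h,\qquad \bar S_n^h=B_n^\top\nabla\log\Lambda_n(h).
\end{equation}
By \eqref{cmp} and Step 1, $(B_nB_n^\top)^{-1}\ge cE_\theta[\Lambda_n(h)\bar J_n\one_{F_n}]\ge c_KI_m$. So $B_n\to B$ along a further subsequence, with $\|B\|\le C_K$. This subsequence may depend on $h$, which is harmless because the law of $(\xi,S,J)$ is already fixed.

Since $\Lambda(h)>0$, $P_n$ is contiguous to $Q_n$. By uniform efficiency on $A$, $\xi_n^h$ is tight under $Q_n$, and hence under $P_n$. Thus $\xi-h$ lies in the range of $B$ almost surely. Taking expectations gives $-h=Bz$ for some $z$. Put $h_n=h+B_nz$, so that
\[
h_n\to0,\qquad \theta_n(h_n)-\theta_n(h)=\Delta_n^{-1/2}(\theta_n(h))z .
\]
By Lemma \ref{l1}(iii), on $\F_n$,
\[
\mathrm{KL}(Q_n\,\|\,P_{\theta_n(h_n)})\le C\|z\|^2,\qquad \mathrm{KL}(P_n\,\|\,P_{\theta_n(h_n)})\le C\|h_n\|^2\to0 .
\]
The first bound makes $Q_n$ contiguous to $P_{\theta_n(h_n)}$. The second makes the total variation distance between the latter and $P_n$ tend to zero. Hence $Q_n$ is contiguous to $P_n$.

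\emph{Step 3: equality in the limit.}
By Lemma \ref{lecam}, $E\Lambda(h)=1$, and under $Q_n$ the triple $(\xi_n,\bar S_n,\bar J_n)$ converges to the law of $(\xi,S,J)$ tilted by $\Lambda(h)$. Write $E^h$ for the tilted expectation. Along a further subsequence, $\xi_n^h$ converges jointly with the triple to some $\zeta$ with law in $\mathcal K$. Put $V=B^\top(S-Jh)$. By \eqref{laq}, \eqref{Bn} and Fatou's lemma, $\xi-h=B\zeta$ and $E^h\|V\|^2\le m$. Consequently, for almost every $h$ with $\|h\|\le K$,
\[
E^h(\xi-h)=0,\qquad E^h\|\xi-h\|\le C_K,\qquad E^h|(\xi-h)^\top(S-Jh)|=E^h|\zeta^\top V|\le m .
\]
Integrate the identity
\[
\dv_h\big[(\xi-h)\Lambda(h)\big]=\big[(\xi-h)^\top(S-Jh)-m\big]\Lambda(h)
\]
against a smooth compactly supported function of $h$, and take expectations. The preceding bounds justify Fubini's theorem, and the left side vanishes after integration by parts. So $E^h[\zeta^\top V]=m$ for almost every $h$. For such $h$ we get $E^h\|\zeta-V\|^2\le0$, and hence
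\[
\xi-h=BB^\top(S-Jh)\quad\text{a.s.}
\]

\emph{Step 4: identification of the limit.}
Let $(\xi',S',J')$ be an independent copy of $(\xi,S,J)$. For each $h$ as above, the matrix $BB^\top$ is symmetric and deterministic, so
\[
(\xi-h)^\top(S'-J'h)=(\xi'-h)^\top(S-Jh).
\]
Almost surely this holds on a countable dense set of $h$, and thus as an identity of polynomials. The quadratic terms give $J=J'$. Hence $J$ is deterministic, and $I_m/2\le J\le I_m$ by \eqref{lim}. The linear terms show that $J\xi-S$ is constant, hence zero by \eqref{lim}. The relation $E\Lambda(h)=1$ now says that $S\sim\mathcal N(0,J)$. Therefore $m\ge E\|\xi\|^2=\tr J^{-1}$, which forces $J=I_m$ and $\xi=S$. This proves the claim.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t2}(ii).}
Here $\xi_n$ refers to the ML estimate. By \eqref{ml}, $c\|\xi_n\|_{\bar J_n}^2\le\xi_n^\top\bar S_n$. Whenever $\bar J_n^{-1}$ is tight, $\xi_n$ is therefore tight, and $\check\theta_n$ is interior with probability tending to one. The likelihood equation and \eqref{laq} then give
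\begin{equation}\label{lin}
\xi_n=\bar J_n^{-1}\bar S_n+o_p(1).
\end{equation}
The third absolute moments of the increments of $\bar S_n$ sum to at most $C\lmin\{\Delta_n\}^{-1/2}$. So \eqref{stab} and Lemma \ref{mart} imply \eqref{AN}.

Let $w_n=\|\Delta_n^{1/2}(I_m+J_n)^{-1}\Delta_n^{1/2}\|$. Since $\Theta$ is bounded, \eqref{ml} gives $\|\xi_n\|^2\le Cw_n(\|\xi_n\|\|\bar S_n\|+1)$. Thus $\|\xi_n\|\le C(w_n\|\bar S_n\|+w_n^{1/2})$. By Lemma \ref{mart}, $E_\theta\|\bar S_n\|^8\le CE_\theta\|\bar J_n\|^4$. Under \eqref{mom}, H\"older's inequality bounds $\xi_n$ in $L_{8/3}$, and \eqref{CR} follows from \eqref{AN}.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t3}.}
We construct a bounded function of $J_n$ that is correlated with the score, and which therefore cannot concentrate.

After splitting $A$ into at most $m$ parts, we may assume that one column $\nu$ of $N$ satisfies $\|\dot N\|_F\ge\gamma$ on $A$, where $\dot N=\partial_\nu N$. Differentiating $N^2=N$ gives $N\dot NN=0$ and $\|\dot NN\|_F^2=\frac12\|\dot N\|_F^2$. In particular, the columns of $\dot NN$ lie in $\ker N$. By \eqref{loop}, for $\theta\in A$ and large $n$,
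\begin{equation}\label{curv}
\tr(\dot N\Delta_n\dot N)\ge\tr(N\dot N\Delta_n\dot NN)\ge\gamma^3n/2 .
\end{equation}

Put $a=R\sqrt n$ and $\tau=\sqrt{a/n}$, so that $\tau\to0$ and $\tau\sqrt a=R$. For every $\theta\in\operatorname{int}\Theta$ define
\[
Y=\frac{\tr(NJ_nN)}a,\qquad X=\frac{\tr(\dot NJ_nN)}{\sqrt{an}} .
\]
We have $J_n\le CnI_m$ and $\pm\partial_\nu J_n\le CJ_n$. The Cauchy-Schwarz inequality gives $|X|\le C\sqrt Y$ and, differentiating with the data held fixed,
\[
\tau\partial_\nu Y=2X+O(\tau Y),\qquad \tau\partial_\nu X=\tfrac1n\tr(\dot NJ_n\dot N)+O(\tau\sqrt Y).
\]
Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,K]$ and to $0$ on $[2K,\infty)$, with $|\chi'|\le2/K$. The function $\Psi=\chi(Y)X$ is bounded, and
\begin{equation}\label{dpsi}
\tau\partial_\nu\Psi=\tfrac1n\chi(Y)\tr(\dot NJ_n\dot N)+2\chi'(Y)X^2+O(\tau).
\end{equation}
For $\theta\in A$ and large $n$, the regret bound gives $E_\theta Y\le C$, and so $P_\theta(Y>K)\le C/K$. By \eqref{curv} and \eqref{dpsi}, we can fix $K$, independently of $R$, such that for these $\theta$ and $n$,
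\begin{equation}\label{pos}
E_\theta[\tau\partial_\nu\Psi]\ge\gamma^3/2-C/K-O(\tau)\ge\gamma^3/4 .
\end{equation}

As a function of $J_n$, $\Psi$ satisfies $|\Psi-\Psi'|\le Cd$, where $d=d(J_n,J_n')$. For $d>1/2$ this follows from boundedness. For $d\le1/2$, the inequality $\pm(J_n-J_n')\le d(J_n+J_n')$ gives
\[
|Y-Y'|\le d(Y+Y'),\qquad |X-X'|\le Cd\sqrt{Y+Y'},
\]
and either $\Psi=\Psi'=0$ or $Y+Y'\le8K$. Hence $\operatorname{Var}_\theta\Psi\le CD_n(\theta)$.

Now consider
\[
f_n(\theta)=\tau\partial_\nu(E_\theta\Psi)=E_\theta[\tau\partial_\nu\Psi]+\tau E_\theta[\Psi\,\nu^\top S_n].
\]
On all of $\operatorname{int}\Theta$, the first term is bounded by \eqref{dpsi}. The second is at most $CR$ in absolute value, by Lemma \ref{l1}(i) with $B=N(\theta)$. For smooth $\psi$ with compact support in $\operatorname{int}\Theta$,
\[
\int\psi f_n=-\tau\int\dv(\psi\nu)\,E_\theta\Psi\to0 .
\]
Since $f_n$ is uniformly bounded, approximating $\one_A$ in $L_1$ gives $\av{f_n}\to0$.

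On the other hand, let $\theta\in A$ and let $n$ be large. Then $\nu^\top S_n$ has mean zero and variance at most $Ca$. With \eqref{pos}, this gives $f_n\ge\gamma^3/4-CR\sqrt{D_n}$. By Fatou's lemma, $\liminf_n\av{\sqrt{D_n}}\ge\gamma^3/(4CR)$, and Jensen's inequality gives the bound on $\av{D_n}$.

Inequality \eqref{price} now follows from Theorem \ref{t1}. The bound on the dispersion also holds for every subset of $A$ of positive measure. By Theorem \ref{t2}(i), no estimator is efficient on such a subset.\qed

\medskip\noindent\textbf{Proof of Theorem \ref{t4}.}
Put $\mu_j=r_1+\dots+r_j$, $e_j=x_{j+1}-\theta$ and $\alpha_j=\|N(x_j)-N(\theta)\|$. Split the Gram matrix and score used in Step 3 of epoch $j$ into probing parts $G^p,S^p$ and control parts $G^c,S^c$. Then $G^p\ge c\mu_jI_m$ and $G^c\ge c2^j(I_m-N(x_j))$. By \eqref{ml},
\[
c\|e_j\|_{G^p+G^c}\le\|S^p\|_{(G^p)^{-1}}+\|S^c\|_{(G^c)^+},
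\]
where $+$ denotes the pseudo-inverse. The probing regressors are deterministic, and the control regressors are fixed at the start of the epoch. Since the $g_k'$ are centered and sub-Gaussian, both terms on the right are uniformly sub-Gaussian. Thus there are variables $\zeta_j$ with
\begin{equation}\label{ej}
\|e_j\|\le\zeta_j\mu_j^{-1/2},\qquad \|(I_m-N(x_j))e_j\|\le\zeta_j2^{-j/2},\qquad P_\theta(\zeta_j>t)\le Ce^{-ct^2}.
\end{equation}
In particular, $\|\alpha_{j+1}\|_{L_p}\le C_p\mu_j^{-1/2}$ for every $p$, uniformly in $\theta$.

Let time $n$ lie in epoch $j\ge2$, so that $n\asymp2^j$ for large $n$. Put
\[
\mathcal X_n=\mu_{j-1}^{-1}\sum_{i\le j}2^i\alpha_i^2 .
\]
Then $\rho_n\le C\mu_j(1+E_\theta\mathcal X_n)$. Let $J_n^\circ$ be the deterministic information matrix obtained by replacing every $x_i$ by $\theta$. Both $J_n$ and $J_n^\circ$ dominate $c\mu_{j-1}I_m$, so $\Theta_\infty=\operatorname{int}\Theta$. The thresholds are constant, so $\lambda_k=\lambda$, and $\phi\mapsto\lambda(\phi^\top\theta)^{1/2}\phi$ is Lipschitz on bounded sets. The triangle inequality gives
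\[
\big|\,\|z\|_{J_n}-\|z\|_{J_n^\circ}\big|\le C(\mu_{j-1}\mathcal X_n)^{1/2}\|z\| .
\]
With $\beta_n=(1+C\sqrt{\mathcal X_n})^2$, it follows that
\begin{equation}\label{sand}
\beta_n^{-1}J_n^\circ\le J_n\le\beta_nJ_n^\circ,\qquad (\beta_nE_\theta\beta_n)^{-1}I_m\le\bar J_n\le(\beta_nE_\theta\beta_n)I_m .
\end{equation}
In all three cases we shall see that $\mathcal X_n$ is bounded in $L_4$. Then \eqref{sand} gives \eqref{mom} and the second condition in \eqref{loop}.

\emph{Part (i).}
Take $r_j=\lceil R2^{j/2}\rceil$. For large $n$ we get $\|\mathcal X_n\|_{L_p}\le C_p/R^2$, uniformly in $\theta$, and hence $\rho_n\le CR\sqrt n$. By \eqref{sand}, $\bar J_n^{-1}-I_m$ has $L_4$ norm at most $C/R$. Together with \eqref{lin} and the moment bounds following it, this gives
\[
\limsup_nE_\theta\|\xi_n-\bar S_n\|^2\le C/R^2 .
\]
By \eqref{pyth} and differentiation under the expectation,
\[
\mathcal R_n(\theta)=m+E_\theta\|\xi_n-\bar S_n\|^2+2\dv_\theta E_\theta(\check\theta_n-\theta).
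\]
The moment bounds are uniform in $\theta$, so every term here is uniformly bounded. The bias tends to zero uniformly. As with $f_n$ above, the average of its divergence over $A$ therefore tends to zero. The reverse Fatou lemma completes the proof of (i).

\emph{Part (ii).}
Take $r_j=\lceil t_j2^{j/2}\rceil$, where $t_j=\min\{2^{j/2},\inf_{n\ge2^{j-1}}a_n/\sqrt n\}$ increases to infinity. Then $\mathcal X_n\to0$ in every $L_p$, and $\rho_n=O(a_n)$. By \eqref{sand}, condition \eqref{stab} holds, and Theorem \ref{t2}(ii) applies.

\emph{Part (iii).}
Write $N=N(\theta)$ and $\Pi=I_m-N$. By flatness, $N(x)$ is constant along the integral curves of $x\mapsto N(x)z$ for every $z$, so these curves are straight. Hence $N(x)=N$ on $(\theta+\operatorname{range}N)\cap\mathcal O$. It follows that
\begin{equation}\label{flat}
\|N(x)-N\|\le C\|\Pi(x-\theta)\|,\qquad x,\theta\in\Theta .
\end{equation}
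Indeed, if the right side is small, compare $x$ with $x-\Pi(x-\theta)\in\mathcal O$. Otherwise use $\|N(x)-N\|\le1$.

Take $r_j\equiv r$ and put $\bar\alpha_j=2^{j/2}\alpha_j$. By \eqref{ej} and \eqref{flat},
\[
\bar\alpha_{j+1}\le C\zeta_j\big(1+\bar\alpha_j/\sqrt{rj}\big).
\]
This is at most $C\zeta_j+\bar\alpha_j/2$ outside an event of probability $Ce^{-crj}$, on which $\bar\alpha_{j+1}\le2^{(j+1)/2}$. For a large fixed $r$, therefore, $\sup_j\|\bar\alpha_j\|_{L_8}<\infty$. So $\mathcal X_n$ is bounded in $L_4$ and $\rho_n=O(\log n)$.

It remains to verify \eqref{stab}. Let $Q=\sum_i\lambda(\varphi_i(\theta)^\top\theta)\varphi_i(\theta)\varphi_i(\theta)^\top$, which is positive definite on the range of $\Pi$. The bound on $\bar\alpha_j$ gives
\begin{equation}\label{blocks}
n^{-1}\Pi J_n\Pi\to Q/m\ \text{ in }L_1,\qquad E_\theta\|NJ_n\Pi\|=O(\sqrt n).
\end{equation}
For the remaining block, put $\varsigma_j=2^{-j/2}S^c$. This vector has bounded moments, and its conditional second moment at the start of epoch $j$ tends to $Q$ in $L_1$.

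Since $e_j\to0$ in probability, $x_{j+1}$ solves its likelihood equation with probability tending to one. Multiply this equation by $2^{-j/2}$. The probing terms then tend to zero. The negative Hessian of the control terms vanishes on the range of $N(x_j)$, and equals $2^j(Q+o_p(1))$ between $\theta$ and $x_{j+1}$. Also, $2^{j/2}(N(x_j)-N)e_j=o_p(1)$. With \eqref{ej}, we obtain
\[
2^{j/2}\Pi e_j=Q^+\varsigma_j+o_p(1).
\]
For small $e_j$, flatness gives $\varphi_i(x_{j+1}-\Pi e_j)=\varphi_i(\theta)$. Writing $\varphi_i'$ for the Jacobian, we get
\[
2^{j/2}N\varphi_i(x_{j+1})=N\varphi_i'(\theta)Q^+\varsigma_j+o_p(1).
\]
Thus the control step of epoch $j+1$ contributes to $NJ_nN$ a fixed linear function of $\varsigma_j\varsigma_j^\top$, plus an error. The error tends to zero in $L_1$, by the moment bound on $\bar\alpha_{j+1}$. Each probing step contributes a fixed matrix that is positive definite on the range of $N$. The unfinished epoch contributes $O(1)$ in $L_1$.

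By orthogonality of martingale differences, $j^{-1}\sum_{i\le j}\varsigma_i\varsigma_i^\top\to Q$ in $L_1$. Hence $j^{-1}NJ_nN$ has a deterministic $L_1$ limit that is positive definite on the range of $N$. Put $\Gamma_n=n^{-1/2}\Pi+j^{-1/2}N$. With \eqref{blocks}, we conclude that $\Gamma_nJ_n\Gamma_n$ converges in $L_1$ to a positive definite matrix. Then $\Gamma_n\Delta_n\Gamma_n$ has the same limit, which proves \eqref{stab}. Theorem \ref{t2}(ii) completes the proof.\qed

\section{Examples}\label{s5}
\noindent\textbf{Tracking with an input penalty.}
Let $y_{k+1}=\theta_1+\theta_2w_k+v_{k+1}$, with bounded input $w_k$ and $\Theta\subset\{\theta_2>0\}$, be observed through a fixed saturating sensor. Take the stage cost $(y_{k+1}-y^*)^2+qw_k^2$ with $q\ge0$. The optimal input is
\[
w^*(\theta)=\frac{\theta_2(y^*-\theta_1)}{\theta_2^2+q},
\]
and the conditional expected excess cost is $(\theta_2^2+q)(w_k-w^*)^2$. Here $\phi_k=(1,w_k)^\top$ and $N$ projects onto $\nu=(-w^*,1)^\top$. Thus $\rho_n$ is comparable to the expected total excess cost. Since $\|\phi_k\|\ge1$, the second condition in \eqref{loop} follows from the first. A direct calculation gives
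\[
\partial_\nu w^*=\frac{q(y^*-\theta_1)}{(\theta_2^2+q)^2}.
\]
Algorithm \ref{alg} applies with probing inputs $\pm1$ and $\varphi_1=\varphi_2=(1,w^*)^\top$.

For $q=0$ the objective is flat, and the C-R bound is attained with regret $O(\log n)$. For any $q>0$, however small, the curvature is positive off the line $\theta_1=y^*$. Then, for every controller and estimator, the set of $\theta\in\Theta_\infty$ at which the estimator is efficient and $\rho_n=O(\sqrt n)$ has measure zero. Regret $O(\sqrt n\log\log n)$, for instance, is compatible with efficiency at every interior parameter.

\medskip
\noindent\textbf{The exceptional set in Theorem \ref{t2}.}
We adapt Hodges' superefficient estimator. Let $m=1$ and $\Theta=[-1,1]$, with constant thresholds and a fair coin $\omega\in\{0,1\}$. Put $\phi_k=2$ if $k\ge1$, $\omega=1$ and $|\check\theta_k|\le k^{-1/4}$. Put $\phi_k=1$ otherwise.

Since $n\le G_n\le4n$, \eqref{ml} bounds all moments of $\sqrt n(\check\theta_n-\theta)$. By the Borel-Cantelli lemma, eventually $\phi_k=1$ if $\theta\ne0$, and $\phi_k=1+\omega$ if $\theta=0$. Thus \eqref{stab} holds except at $\theta=0$, where $\bar J_n$ tends to $2/5$ or $8/5$ with equal probability. Define
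\[
\hat\theta_n=\begin{cases}\big(J_n(0)/\Delta_n(0)\big)^{1/2}\check\theta_n,&|\check\theta_n|\le n^{-1/4},\\ \check\theta_n,&\text{otherwise}.\end{cases}
\]
For $\theta\ne0$, this bounded estimator equals the ML estimate except with probability $O(n^{-p})$ for every $p$. For $\theta=0$, we have $\xi_n=J_n^{1/2}\check\theta_n$ with the same exception, and this is asymptotically standard normal given $\omega$. Hence \eqref{AN} and \eqref{CR} hold at every interior $\theta$, although \eqref{stab} fails at $0$.

\section{Concluding remarks}\label{s6}
Up to a null set, the stability condition used in closed-loop efficiency theorems describes exactly when an efficient estimator exists. For curved control objectives, it is incompatible with regret of order $\sqrt n$ and can be secured at any larger order. For flat objectives it can be secured with logarithmic regret. Our attainability statements use offline maximum likelihood, and we have not optimized the constants in \eqref{main} and \eqref{price}. We also leave open the corresponding converse for a single linear functional of $\theta$, where a directional condition such as that of \cite{Shen} is the natural candidate.

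\appendix
\section{Lemmas and proofs}\label{app}
Recall that $Q_n$ is contiguous to $P_n$ if $P_n(F_n)\to0$ implies $Q_n(F_n)\to0$. This holds when $\mathrm{KL}(Q_n\,\|\,P_n)$ is bounded, since $Q(F)\log(1/P(F))\le\mathrm{KL}(Q\,\|\,P)+\log2$.

\begin{lemma}[Le Cam; see {\cite[Chapter 6]{vdV}}]\label{lecam}
Suppose that $(X_n,dQ_n/dP_n)$ converges in law under $P_n$ to $(X,\Lambda)$. If $\Lambda>0$ a.s., then $P_n$ is contiguous to $Q_n$. If $Q_n$ is contiguous to $P_n$, then $E\Lambda=1$, and $X_n$ converges under $Q_n$ to the law $E[\Lambda\one\{X\in\cdot\}]$.
\end{lemma}

\begin{lemma}[{\cite[Chapters 2 and 3]{HH}}]\label{mart}
For each $n$, let $X_{n,k}$, $1\le k\le n$, be martingale differences in $\R^m$ for the filtration $\{\F_k\}$. For $p\ge2$,
\[
E\Big\|\sum_kX_{n,k}\Big\|^p\le C_pE\Big(\sum_kE[\|X_{n,k}\|^2\mid\F_{k-1}]\Big)^{p/2}+C_p\sum_kE\|X_{n,k}\|^p .
\]
If $\sum_kE[X_{n,k}X_{n,k}^\top\mid\F_{k-1}]\to I_m$ in probability and $\sum_kE\|X_{n,k}\|^3\to0$, then $\sum_kX_{n,k}$ converges in law to $\mathcal N(0,I_m)$.
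\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l1}.}
(i) Multiply the increment $B(S_{k+1}-S_k)$ by the $\F_k$-measurable indicator $\one\{\tr(BJ_{k+1}B^\top)\le K\}$. The resulting martingale equals $BS_n$ on the stated event. The trace of its predictable variation is at most $\tr(BJ_nB^\top)\wedge K$.

(ii) Put $Q_k=(aI_m+G_k)^{-1}$ and $\mathcal M_k=H_k-J_k$. Then $\mathcal M_{k+1}-\mathcal M_k=\epsilon_{k+1}\phi_k\phi_k^\top$, where the $\epsilon_k$ are bounded martingale differences. The matrix $Q_{k+1}\le Q_k$ is $\F_k$-measurable, and $\tr(Q\mathcal MQ\mathcal M)$ is increasing in $Q\ge0$. Therefore
\[
E_\theta\tr[(Q_{k+1}\mathcal M_{k+1})^2]\le E_\theta\tr[(Q_k\mathcal M_k)^2]+CE_\theta(\phi_k^\top Q_{k+1}\phi_k)^2 .
\]
By the Cauchy-Schwarz inequality and the Sherman-Morrison formula,
\[
(\phi_k^\top Q_{k+1}\phi_k)^2\le M^2\phi_k^\top Q_{k+1}^2\phi_k\le M^2(\tr Q_k-\tr Q_{k+1}).
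\]
Summing over $k$ proves (ii), since $\tr Q_0=m/a$.

(iii) Apply Taylor's formula, using $E_\theta S_n(\theta)=0$ and the bound $H_n(x)\le\sigma^{-2}G_n\le CJ_n(\theta)$, which holds for all $x\in\R^m$.

(iv) Take $a=\lmin\{\Delta_n\}$ in (ii). The matrices $\Delta_n^{-1/2}(aI_m+G_n)\Delta_n^{-1/2}$ are tight, so $\Delta_n^{-1/2}H_n(\theta)\Delta_n^{-1/2}=\bar J_n+o_p(1)$. By \eqref{cmp}, the same holds for $H_n(\theta_n(h))$, uniformly for bounded $h$. Integration gives \eqref{laq}.\qed

\medskip
\noindent\textbf{Proof of Lemma \ref{l2}.}
We first show that the event $\mathcal E=\{\lmin\{G_n\}\to\infty\}$ has $\Pp_A$-probability one. A probability density $p$ on $\R$ with $(\log p)''\ge-\beta$ is bounded by $\sqrt{\beta/(2\pi)}$, as one sees by integrating its Taylor lower bound. For the standard Gaussian prior on $\R^m$, this applies to the posterior conditioned on any line parallel to a bottom eigenvector of $G_n$, with $\beta=1+\sigma^{-2}\lmin\{G_n\}$. Every ball of radius $\varepsilon$ therefore has posterior mass at most $\varepsilon\sqrt\beta$. The uniform density on $A$ is at most a constant multiple of the Gaussian density, so
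\[
\Pp_A\big(\|\hat\theta_n-\theta\|\le\varepsilon,\ \lmin\{G_n\}\le K\big)\le C_A\varepsilon\sqrt{1+K/\sigma^2}.
\]
Consistency along a subsequence and monotonicity of $G_n$ give $\Pp_A(\mathcal E)=1$.

Since $\Theta$ is convex, the field $(x-\check\theta_n)e^{\ell_n(x)}$ has nonnegative flux through $\partial\Theta$. The divergence theorem and \eqref{ml} yield
\[
c\int\|x-\check\theta_n\|_{G_n}^2\,\pi_n(dx)\le\int(\check\theta_n-x)^\top S_n(x)\,\pi_n(dx)\le m .
\]
Thus $\check\theta_n\to\theta$ in $\Pp_\Theta$-probability on $\mathcal E$, and $\theta\one_{\mathcal E}$ is $\F_\infty$-measurable up to a null set. By martingale convergence, $\pi_n(A)\to\one_A(\theta)$ $\Pp_\Theta$-a.s.\ on $\mathcal E$. Since $\Pp_A\ll\Pp_\Theta$, the first assertion follows.

Under $\Pp_A$, $\check\theta_n$ converges in probability to an interior point. Hence $S_n(\check\theta_n)=0$ with probability tending to one. In the variable $z=\check H_n^{1/2}(\check\theta_n-x)$, consider the function $\one_\Theta(x)\exp\{\ell_n(x)-\ell_n(\check\theta_n)\}$. By \eqref{cmp}, it is dominated by $e^{-c\|z\|^2}$, and it converges locally uniformly, in probability, to $e^{-\|z\|^2/2}$. This gives the Gaussian approximation for $\pi_n$. The posterior under $\Pp_A$ is $\pi_n(\,\cdot\mid A)$, whose total variation distance from $\pi_n$ is $1-\pi_n(A)\to0$.

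In particular, $Z_n$ is tight. Expanding $S_n(\theta)$ about $\check\theta_n$ and using \eqref{cmp} gives the first limit in \eqref{bvm}. The second follows from \eqref{cmp} and Lemma \ref{l1}(ii), on letting $n\to\infty$ and then $a\to\infty$.\qed

\end{document}
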